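# The Norm Cost of Taxonomy Pruning under Any Fixed Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds have been used to compare a taxonomy with its pruned and flat versions while the norm of the weights is held fixed. We determine how much this norm may have to grow. Suppose that a top-down classifier of norm $B$ has unit margin on inputs of norm at most one, and that a pruning merges $k$ consecutive levels. The classifier on the pruned taxonomy must keep the unit margin. It may use any normalized kernel fixed before the target is chosen. For fixed $k$ and bounded fan-out, with $B$ large and at least the depth of the taxonomy, the worst-case norm under the best kernel is $\Theta(B^k/(\ln B)^{2k-2})$. When $k$ may grow, we determine the logarithm of this norm up to constant factors and show that it saturates at $\Theta(B^{2/5})$. The lower bounds hold for every fan-out, and a single kernel gives all the upper bounds. For fixed $k\ge2$, it follows that the hinge-loss bound of Babbar et al. (2016) can remain vacuous after pruning up to $\tilde\Omega(B^{2k})$ examples, whichever kernel is fixed.

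**Keywords:** Hierarchical classification, Taxonomy pruning, Margin complexity, Kernel methods, Lower bounds

## 1. Introduction

Web directories and patent collections arrange thousands of categories in a tree. A learner can use such a tree in three ways:

- follow it from the root, with one classifier at each internal node;
- *prune* some internal nodes, so that several consecutive decisions become one;
- prune all internal nodes below the root, which gives a *flat* classifier.

Babbar et al. (2016, Theorem 1) compare these strategies through a generalization bound. Take a kernel bounded by one, weights of total norm at most $B$, and a 1-Lipschitz loss $\mathcal A$ that dominates the 0/1 loss. With probability $1-\delta$ over $m$ examples, the error of a top-down classifier with margin function $g$ is at most

$$\frac1m\sum_{i=1}^m\mathcal A(g(x_i,y_i))+\frac{8B}{\sqrt m}\sum_{v}|\mathfrak D(v)|(|\mathfrak D(v)|-1)+3\sqrt{\frac{\ln(2/\delta)}{2m}},\tag{1}$$

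where $\mathfrak D(v)$ is the set of children of the internal node $v$.

### 1.1 The Norm after Pruning

In their analysis, pruning increases the sum over $v$ and is expected to improve the fit, while $B$ stays the same. Later work weakened this explanation of why hierarchies help. For flat classifiers, the quadratic dependence on the number of classes can be made logarithmic (Lei et al., 2019).

There remains the factor $B$. A top-down classifier never compares scores from different levels. After pruning, these scores compete in a single maximization, and an upper decision must prevail over everything below it. This can force large weights, a cost that no improvement of the sum in (1) removes.

### 1.2 Changing the Kernel

If the kernel is kept, one can multiply the scores of each level by about $B$ relative to the next. Merging $k$ levels then gives a norm of order $B^k$. One might expect a nonlinear kernel to do much better, since it can compress large scores and multiply scores from different nodes. We show that for fixed $k$ and bounded fan-out, the best kernel improves on $B^k$ by a factor of order exactly $\ln^2B$ per pruned level.

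## 2. Contributions and Related Work

### 2.1 Contributions

Let $B^*$ be the norm needed on the pruned taxonomy to preserve unit margins, for the best fixed kernel and the worst top-down classifier of norm $B$. Let $k$ be the largest number of consecutive levels merged, and let $\Delta$ bound the original fan-out. Assume that $B$ is sufficiently large and at least the depth of the taxonomy.

Our first result (Theorem 3) is that, for fixed $k$ and $\Delta$,

$$B^*=\Theta\!\left(\frac{B^k}{(\ln B)^{2k-2}}\right).$$

Thus pruning any single node nearly squares the worst-case norm.

Our second result (Theorem 4) is uniform in $k$. For fixed $\Delta$,

$$\ln B^*=\Theta\!\left(\kappa\ln\frac{eB}{\kappa^{5/2}}\right),\qquad\kappa=\min\{k,B^{2/5}\}.$$

For arbitrary $\Delta$, the two sides of this estimate differ by a factor $O(\ln\min\{\Delta,B\})$.

The lower bounds hold for the average margin under a hard distribution. They therefore apply to the hinge loss, and they limit what bounds of the form (1) can certify with that loss.

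### 2.2 Related Work

Flattening has been studied experimentally by Wang and Lu (2010), Babbar et al. (2016), and Naik and Rangwala (2017). The closest theoretical comparison is due to Daniely et al. (2012). They show that flat linear classifiers essentially contain tree classifiers when norms are unrestricted. We determine the norm that this containment costs, even when the kernel may change.

The region of a leaf is an intersection of halfspaces. Klivans and Servedio (2008) represent such intersections with a margin in two ways, using Chebyshev polynomials or rational functions. Balancing their two degree bounds at equal node norms already suggests the exponent $2/5$ as an upper bound, up to logarithms. Beygelzimer et al. (2019) apply these ideas to multiclass problems, with the kernel of Shalev-Shwartz et al. (2011). Our upper bound uses the same kernel and a monotone variant of the Chebyshev construction.

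Lower bounds that hold for every kernel are classical for binary problems (Ben-David et al., 2002; Linial and Shraibman, 2009). Level-by-level growth of weights appears in the work of Beigel (1994) on decision lists, and in its extensions by Buhrman et al. (2007) and Thaler (2016). Sherstov (2013) proves degree lower bounds for intersections of halfspaces. These results concern the sign of one function, and they do not directly apply here. Any two leaves are separated by a vector of norm at most $\sqrt2B$, and a multiclass classifier need not separate any class from the rest by a single sign. The obstruction must involve several scores at once.

The idea of averaging an arbitrary kernel over rotations and then applying approximation theory is taken from Daniely et al. (2014). Our main new step is an induction showing that the winning score must come closer to a competing score at each level. We know of no earlier lower bound on the cost of flattening that holds for all kernels.

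Section 3 defines the cost of a pruning and constructs the hard distributions. Section 4 constructs the matching classifiers. Section 5 derives the rates and their consequences, and Section 6 concludes.

## 3. Flat versus Hierarchical Margins

We first prove a lower bound for analytic score functions. We then show that averaging turns the scores of any kernel classifier into such functions.

### 3.1 The cost of a pruning

Let $\mathcal H$ be a rooted tree of depth $D$ with leaf set $\mathcal Y$, in which every internal node has between $2$ and $\Delta$ children. Write $\mathfrak S(v)$ for the siblings of $v$. Write $\mathfrak P(y)$ for the nodes on the path to $y$, including $y$ and excluding the root.

We identify an input with its original feature vector, so $\mathcal X$ is the unit ball of $\ell_2$. For weights $W=(w_v)$, put $\|W\|^2=\sum_v\|w_v\|^2$ and

$$g_W(x,y)=\min_{v\in\mathfrak P(y)}\ \min_{v'\in\mathfrak S(v)}\langle w_v-w_{v'},x\rangle .$$

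A *pruning* is a set $P$ of internal nodes other than the root. The tree $\mathcal H_P$ is obtained by deleting $P$ and attaching each remaining node to its nearest remaining ancestor. The *span* $k$ of $P$ is one plus the largest number of consecutive pruned nodes on a path from the root. One pruned node gives $k=2$, and complete flattening gives $k=D$.

A *feature map* is a Borel map $\Psi$ from $\mathcal X$ to the unit ball of a separable real Hilbert space $\mathbb H$. For weights $U=(u_v)$ in $\mathbb H$, indexed by the nodes of $\mathcal H_P$, define $g^P_U(x,y)$ as above, using $\mathcal H_P$ and $\Psi(x)$.

**Definition 1** *The cost $B^*=B^*(\mathcal H,P,B)$ is the infimum of the numbers $B'$ for which some feature map $\Psi$ has the following property. For every $W$ with $\|W\|\le B$, there is $U$ with $\|U\|\le B'$ such that*

$$g_W(x,y)\ge1\ \Longrightarrow\ g_U^P(x,y)\ge1\qquad\text{for all }(x,y)\in\mathcal X\times\mathcal Y.\tag{2}$$

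The map $\Psi$ may depend on $\mathcal H$, $P$ and $B$. It may not depend on $W$, since it could then simply encode the label.

### 3.2 A bound for analytic scores

We begin with a Phragmén–Lindelöf version of Markov's inequality at the endpoint of an interval.

**Lemma 1** *Let $f$ be holomorphic near the closed unit disc, with $|f|\le1$ on the disc. Let $L\ge1$ and $M\ge e^{-L}$, and suppose that $|f(t)|\le Me^{Lt}$ for $t\in[0,1]$. Then*

$$|f(z)-f(0)|\le41ML^2|z|\qquad\text{for }|z|\le L^{-2}.$$

**Proof** On the disc slit along $[0,1]$, let $F(z)=f(z)\exp(-Lz-2L\sqrt{-z})$, with the principal square root. For $z=|z|e^{i\alpha}$ with $0\le\alpha\le2\pi$, we have $\operatorname{Re}\sqrt{-z}=\sqrt{|z|}\sin(\alpha/2)$. Hence $|F|$ extends continuously to the closed disc, and $|F|\le M$ on the slit.

Since $\cos\alpha+2\sin(\alpha/2)\ge1$, we also have $|F|\le e^{-L}\le M$ on the circle. The maximum principle gives

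$$|f(z)|\le M\exp\big(L|z|+2L\sqrt{|z|}\big)\le e^3M\qquad\text{for }|z|\le L^{-2}.$$

Apply the Schwarz lemma to $f-f(0)$ on this smaller disc, and use $2e^3<41$. □

Fix an integer $h\ge1$ and $\gamma>0$. Call $s\in\mathbb R^h$ *admissible* if $\|s\|<1$ and $|s_j|\ge\gamma$ for all $j$. Its class $c(s)$ is the first $j$ with $s_j>0$, or $h+1$ if there is none.

Let $\mathcal C$ be the set of tuples $p=(p_1,\dots,p_{h+1})$ of functions that are holomorphic on the open Euclidean unit ball of $\mathbb C^h$, real at real points, and bounded in modulus by $1/2$.

**Definition 2** *A sequence $0=\ell_0\le\ell_1\le\dots\le\ell_h$ is $\gamma$-feasible if $4h\gamma^2\le1/2$ and*

$$700\,\gamma\,(1+\ell_{j-1})^2\le e^{\ell_{j-1}-\ell_j}\qquad(1\le j\le h).$$

*Its gap is $\theta=\exp(-\ell_h(1-4h\gamma^2))$.*

**Lemma 2** *Let $\theta$ be the gap of a $\gamma$-feasible sequence. There is a finitely supported distribution $\mu$ on pairs $(s,c')$, with $s$ admissible and $c'\ne c(s)$, such that*

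$$\mathbb E_\mu\big[p_{c(s)}(s)-p_{c'}(s)\big]\le2\theta\qquad\text{for all }p\in\mathcal C.$$

**Proof** We first show that every $p\in\mathcal C$ has a pair with $p_{c(s)}(s)-p_{c'}(s)\le\theta$. We may assume that $p_{c(s)}(s)$ is a largest score at every admissible $s$, since otherwise some difference is negative.

Put $p_0=0$. We prove by induction on $j$ that every admissible $s$ with $s_1=\dots=s_j=-\gamma$ satisfies

$$|p_{c(s)}(s)-p_j(s)|\le\exp\big(-\ell_j(1-4\|s\|^2)\big).\tag{3}$$

The left side is at most one, so (3) holds when $j=0$ or $\|s\|\ge1/2$.

Let $j\ge1$ and $\|s\|<1/2$, and put $c=c(s)>j$. Write $s[t]$ for $s$ with its $j$th coordinate replaced by $t$, and define

$$f_+(z)=(p_j-p_{j-1})\big(s[\gamma+z/4]\big),\qquad f_-(z)=(p_c-p_{j-1})\big(s[-\gamma-z/4]\big).$$

Both functions are holomorphic near the closed unit disc and bounded by one.

For $t\in[0,1]$, the points $s[\gamma+t/4]$ and $s[-\gamma-t/4]$ are admissible, with classes $j$ and $c$ respectively. Their squared norm is $\|s\|^2+\gamma t/2+t^2/16\le\|s\|^2+t/4$. The induction hypothesis therefore gives

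$$|f_\pm(t)|\le Me^{\ell_{j-1}t},\qquad M=\exp\big(-\ell_{j-1}(1-4\|s\|^2)\big).$$

Apply Lemma 1 with $L=1+\ell_{j-1}$ and $z=-8\gamma$. Feasibility ensures that $8\gamma\le L^{-2}$, so

$$|f_\pm(-8\gamma)-f_\pm(0)|\le328\gamma L^2M.$$

Class $j$ wins at $s[\gamma]$, so $f_+(0)\ge f_-(-8\gamma)$. Class $c$ wins at $s=s[-\gamma]$. Hence

$$\begin{aligned}0\le p_c(s)-p_j(s)&=f_-(0)-f_+(-8\gamma)\\&\le\big[f_-(0)-f_-(-8\gamma)\big]+\big[f_+(0)-f_+(-8\gamma)\big]\\&\le656\gamma L^2M\le e^{\ell_{j-1}-\ell_j}M.\end{aligned}$$

Since $0<1-4\|s\|^2\le1$, this proves (3). Taking $j=h$ and $s=(-\gamma,\dots,-\gamma)$ gives $p_{h+1}(s)-p_h(s)\le\theta$, as claimed.

The set $\mathcal C$ is convex, and by Montel's theorem it is compact for locally uniform convergence. The open sets $\{p:p_{c(s)}(s)-p_{c'}(s)<2\theta\}$ cover it, so finitely many of them do. The minimax theorem, applied to these finitely many linear functionals, yields $\mu$. □

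The weight $1-4\|s\|^2$ in (3) lets every level use an interval of constant length. Working in a cube inscribed in the ball would lose a factor $\sqrt h$ per level, and would give the exponent $1/3$ in place of $2/5$.

### 3.3 From kernels to analytic scores

Let $\zeta_0,\dots,\zeta_h$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\zeta=(\zeta_1,\dots,\zeta_h)$. For real $s$ with $\|s\|<1$, the vector

$$\xi_s=\sum_{j=1}^hs_j\zeta_j+\sqrt{1-\|s\|^2}\,\zeta_0$$

is again standard Gaussian. The next lemma is a form of Gaussian second quantization (Janson, 1997).

**Lemma 3** *Let $u$ and $\psi$ be Borel maps into the unit ball of $\mathbb H$. Then $q(s)=\mathbb E\langle u(\zeta),\psi(\xi_s)\rangle$ extends holomorphically to the unit ball of $\mathbb C^h$, with $|q|\le1$.*

**Proof** Expand $\psi=\sum_{\nu\in\mathbb N^n}\psi_\nu H_\nu$ in orthonormal Hermite polynomials, so that $\sum_\nu\|\psi_\nu\|^2\le1$. Put $J_{\nu,s}=\mathbb E[H_\nu(\xi_s)\mid\zeta]$.

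For $n=1$, compare coefficients of $t$ in $\mathbb E[e^{t\xi_s-t^2/2}\mid\zeta]=\prod_je^{ts_j\zeta_j-t^2s_j^2/2}$. This gives

$$J_{\nu,s}=\sum_{b_1+\dots+b_h=\nu}\sqrt{\frac{\nu!}{b_1!\cdots b_h!}}\ \prod_{j=1}^hs_j^{b_j}H_{b_j}(\zeta_j).$$

For general $n$, $J_{\nu,s}$ is the product of these expressions over the coordinates.

The formula defines $J_{\nu,s}$ for complex $s$, as a polynomial in $s$. For fixed $s$, distinct $\nu$ give orthogonal functions of $\zeta$, and the multinomial theorem gives $\mathbb E|J_{\nu,s}|^2=\|s\|^{2|\nu|}$. Thus $\sum_\nu\psi_\nu J_{\nu,s}$ converges in $L^2$, uniformly over the complex unit ball, and has norm at most one. For real $s$ it equals $\mathbb E[\psi(\xi_s)\mid\zeta]$. Pairing it with $u(\zeta)$ gives the extension. □

We can now construct the hard distributions.

**Theorem 1** *Let $P$ have span $k$, let $1\le h\le k$, and suppose that $B^2\ge16hD$. Put $\gamma=32\sqrt h/B$. Let $\theta$ be the gap of a $\gamma$-feasible sequence $\ell_0,\dots,\ell_h$, and put $B_-=1/(8\theta)$.*

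*For every feature map $\Psi$ there are weights $W$ with $\|W\|\le B$ and a distribution $\mathcal D$ such that $g_W\ge1$ almost surely and*

$$\mathbb E_{\mathcal D}\,g_U^P(x,y)\le\|U\|/B_-\qquad\text{for all }U.\tag{4}$$

*Moreover, an i.i.d. sample of size $m$ from $\mathcal D$ satisfies*

$$\mathbb E\sup_{\|U\|\le1}\frac1m\sum_{i=1}^mg_U^P(x_i,y_i)\le\frac1{B_-}+\sqrt{\frac2m}.\tag{5}$$

*In particular, $B^*\ge B_-$.*

**Proof** *The labels.* Choose a downward path $v_1,\dots,v_{h+1}$ in which $v_1$ is unpruned and $v_2,\dots,v_h$ are pruned. For $j\le h$, choose a sibling $v_j'$ of $v_{j+1}$ and a leaf $y_j$ in the subtree of $v'_j$. Choose a leaf $y_{h+1}$ in the subtree of $v_{h+1}$. In $\mathcal H_P$, these $h+1$ leaves lie under distinct children of $v_1$.

Let $V_0=\bigcup_c\mathfrak P(y_c)$. Then $|V_0|\le(h+1)D$, and the only pairs of siblings in $V_0$ are the pairs $\{v_j',v_{j+1}\}$.

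*The weights.* Work in $\mathbb R^n$ with two additional orthonormal directions $e$ and $e'$. Call $\zeta$ *regular* if $\|\zeta_j\|\le2\sqrt n$ for all $j$. Put $a_j=B\zeta_j/(4\sqrt{hn})$ if $\zeta$ is regular, and $a_j=0$ otherwise.

Start with $w_v=2e$ on $V_0$ and $w_v=0$ elsewhere. Add $a_j$ to $w_{v_j'}$ for each $j$, and add $2e'$ to $w_{v_1'}$. The resulting weights $W_\zeta$ satisfy

$$\|W_\zeta\|^2\le4(h+1)D+4+B^2/4\le B^2.$$

*The examples.* Given $\zeta$, draw $(s,c')\sim\mu$ from Lemma 2 and draw $\zeta_0$, independently. Call the outcome *good* if $\zeta$ is regular, $\|\xi_s\|\le2\sqrt n$, and

$$|\langle\zeta_j,\xi_s\rangle/n-s_j|\le\gamma/2\qquad\text{for all }j.$$

By Bernstein's inequality, a suitable $n=O(\gamma^{-2}\ln(2h/\theta))$ makes the outcome good with probability at least $1-\theta$ over all the randomness, including $\zeta$.

On a good outcome, put $x=e/2+\xi_s/(4\sqrt n)$ and $c=c(s)$. On a bad outcome, put $x=(e+e')/2$ and $c=1$, and reset $c'=2$. Let $\mathcal D_\zeta$ be the conditional law of $(x,y_c)$ given $\zeta$.

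On a good outcome, $\langle a_j,x\rangle=(2/\gamma)\langle\zeta_j,\xi_s\rangle/n$ has the sign of $s_j$ and modulus at least one. Node $v_j'$ scores $1+\langle a_j,x\rangle$, the other nodes of $V_0$ score one, and all remaining nodes score zero. On a bad outcome, $v_1'$ scores two and the other nodes of $V_0$ score one. In both cases $g_{W_\zeta}(x,y_c)\ge1$.

*The margin after pruning.* Let $A\in\mathbb H^{h+1}$ have $\Psi(x)$ in block $c$, $-\Psi(x)$ in block $c'$, and zero elsewhere. Identify the blocks with the children of $v_1$ in $\mathcal H_P$ that lead to $y_1,\dots,y_{h+1}$. Then

$$g_U^P(x,y_c)\le\langle U,A\rangle,\qquad\|A\|\le\sqrt2.\tag{6}$$

Put $\bar A(\zeta)=\mathbb E[A\mid\zeta]$. Let $u_1(\zeta),\dots,u_{h+1}(\zeta)$ be the blocks of $\bar A(\zeta)/\|\bar A(\zeta)\|$, taken to be zero if $\bar A(\zeta)=0$. Let $\psi(\xi)=\Psi(e/2+\xi/(4\sqrt n))$ when $\|\xi\|\le2\sqrt n$, and $\psi(\xi)=0$ otherwise.

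Define $q_i(s)=\mathbb E\langle u_i(\zeta),\psi(\xi_s)\rangle$. By Lemma 3, $(q_i/2)_i\in\mathcal C$. The bad outcomes change the following expectation by at most $4\theta$, so Lemma 2 gives

$$\mathbb E\|\bar A(\zeta)\|=\mathbb E\langle u_c(\zeta)-u_{c'}(\zeta),\Psi(x)\rangle\le\mathbb E_\mu\big[q_{c(s)}(s)-q_{c'}(s)\big]+4\theta\le8\theta.$$

Fix $\zeta$ with $\|\bar A(\zeta)\|\le8\theta$, and take $W=W_\zeta$ and $\mathcal D=\mathcal D_\zeta$. Taking expectations in (6) gives (4). For independent copies $A_1,\dots,A_m$ given this $\zeta$, we have $\mathbb E\|m^{-1}\sum_iA_i\|\le\|\bar A(\zeta)\|+\sqrt{2/m}$, which gives (5). Finally, (2) and (4) together force $\|U\|\ge B_-$. □

## 4. A Matching Classifier on the Pruned Hierarchy

This section uses the single kernel $1/(2-\langle x,x'\rangle)$, whose feature map is

$$\Psi_0(x)=\bigoplus_{i\ge0}2^{-(i+1)/2}x^{\otimes i}.$$

We say that a function has *norm at most $t$* if it equals $\langle u,\Psi_0(\cdot)\rangle$ for some $u$ with $\|u\|\le t$. The constant function $1$ has norm at most $\sqrt2$.

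### 4.1 Compressing the scores at one node

We need a monotone polynomial that is bounded on one side of zero and rises quickly on the other.

**Lemma 4** *For every integer $r\ge1$, there is a polynomial $\phi_r$ that is nonnegative and nonincreasing on $[-1,1]$, with $\phi_r(0)\le1$ and*

$$\phi_r(-\eta)-\phi_r(0)\ge\frac{r^2\eta}{100}\,e^{r\sqrt\eta/2}\qquad(0<\eta\le1).$$

*For $\|a\|\le1$, the function $x\mapsto\phi_r(\langle a,x\rangle)$ has norm at most $100^r$.*

**Proof** Let $T_r$ be the Chebyshev polynomial of degree $r$, and put

$$Q(t)=\frac{1-T_r(1-2t)}{2r^2t},\qquad\phi_r(t)=\frac{r^2}2\int_t^1Q(z)^2\,dz.$$

Nonnegativity and monotonicity are immediate. For $t=\sin^2\alpha$,

$$Q(t)=\Big(\frac{\sin r\alpha}{r\sin\alpha}\Big)^2\le\min\Big\{1,\frac1{r^2t}\Big\}.$$

Hence $\int_0^1Q^2\le2/r^2$ and $\phi_r(0)\le1$.

For $t=-\sinh^2\alpha\in[-\eta,-\eta/4]$ with $\alpha>0$, we have $Q(t)=(\sinh r\alpha/(r\sinh\alpha))^2$. On this interval $\alpha\ge0.88\sinh\alpha\ge0.44\sqrt\eta$. Also $\sinh r\alpha\ge r\alpha\,e^{r\alpha/2}/2$. Thus $Q(t)^2\ge0.44^4e^{r\sqrt\eta/2}$. Integrating over the interval gives the claimed increase, because $(3/8)\,0.44^4>1/100$.

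By the Chebyshev recurrence, the absolute values of the coefficients of $T_r(1-2t)$ sum to at most $7^r$. Those of $\phi_r$ therefore sum to at most $49^r$. The degree of $\phi_r$ is $2r-1$, and $\langle a,x\rangle^i$ has norm at most $2^{(i+1)/2}$. The norm is thus at most $2^r49^r\le100^r$. □

### 4.2 Combining the levels

Fix $W$ with $\|W\|\le B$, where $B\ge1$. Call a node *live* if it belongs to $\mathfrak P(y)$ for some $(x,y)$ with $g_W(x,y)\ge1$. Call a node *active* if it has a live child. For active $v$, put

$$\beta_v=\max_{c,c'\in\mathfrak D(v)}\|w_c-w_{c'}\|.$$

Then $\beta_v\ge1$ and $\sum_v\beta_v^2\le2B^2$.

The weights of live siblings are at distance at least one from each other, so at most one of them has norm below $1/2$. Each node therefore has at most $N=\min\{\Delta,5B^2\}$ live children. There are at most $2B^2$ active nodes, and hence at most $10B^4$ live nodes.

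Given integers $r_v\ge1$ for the active nodes, define

$$\omega_v=\frac{100N\beta_v}{r_v^2}\exp\Big(-\frac{r_v}{2\sqrt{\beta_v}}\Big).\tag{7}$$

Define $\Lambda_v$ from the bottom up as the maximum of $1$ and the numbers $(1+\omega_u)\Lambda_u$, where $u$ ranges over the live pruned children of $v$.

**Theorem 2** *For the feature map $\Psi_0$, there are weights $U$ that satisfy (2), vanish outside the live nodes, and obey the following bound. If $b$ is a live unpruned node, and $v_1,\dots,v_l,v_{l+1}=b$ is the path in $\mathcal H$ from its parent $v_1$ in $\mathcal H_P$, then*

$$\|u_b\|\le2\Lambda_{v_1}(1+\omega_{v_1})+\sum_{i=1}^l100^{r_{v_i}}\Lambda_{v_i}\omega_{v_i}.\tag{8}$$

**Proof** For a live child $c$ of $v$, define

$$\psi_c(x)=-\frac{\omega_v}N\sum_{c'\in\mathfrak D(v)\text{ live}}\phi_{r_v}\Big(\frac{\langle w_c-w_{c'},x\rangle}{\beta_v}\Big).$$

This function is nonpositive on $\mathcal X$ and has norm at most $100^{r_v}\omega_v$.

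Suppose that $c$ wins at $v$ with margin one. Then all arguments in the sum are nonnegative, so $\psi_c(x)\ge-\omega_v$. For a live sibling $d$, compare the sums for $c$ and $d$ term by term. Every comparison favors $c$ by monotonicity, and the term $c'=c$ gives

$$\psi_c(x)-\psi_d(x)\ge\frac{\omega_v}N\big(\phi_{r_v}(-1/\beta_v)-\phi_{r_v}(0)\big)\ge1.$$

Give each live unpruned node $b$ the score

$$F_b=\Lambda_{v_1}(1+\omega_{v_1})+\sum_{i=1}^l\Lambda_{v_i}\psi_{v_{i+1}},$$

and give all other nodes the score zero. This proves (8).

For $2\le j\le l$ we have $\Lambda_{v_j}\omega_{v_j}\le\Lambda_{v_{j-1}}-\Lambda_{v_j}$. Telescoping gives

$$\Lambda_{v_i}-\sum_{j=i+1}^l\Lambda_{v_j}\omega_{v_j}\ge\Lambda_{v_l}\ge1\qquad(1\le i\le l).\tag{9}$$

Now let $g_W(x,y)\ge1$, and let $b\in\mathfrak P(y)$ be unpruned. By (9) with $i=1$, $F_b(x)\ge1$. So $b$ beats every sibling in $\mathcal H_P$ that is not live by at least one.

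Let $b'$ be a live sibling of $b$ in $\mathcal H_P$, and suppose that the two paths separate at $v_i$. The constant terms and the terms before $i$ agree. Term $i$ favors $b$ by at least $\Lambda_{v_i}$. The later terms of $F_{b'}$ are nonpositive, and term $j>i$ of $F_b$ is at least $-\Lambda_{v_j}\omega_{v_j}$. Hence $F_b(x)-F_{b'}(x)\ge1$ by (9). □

## 5. The Cost of Hierarchy Pruning

We now choose the parameters in Theorems 1 and 2, first for a fixed span and then for an arbitrary one.

### 5.1 Prunings of fixed span

**Theorem 3** *For every $k\ge1$ and $\Delta\ge2$, there are positive constants $c_k$, $B_k$ and $C_{k,\Delta}$ with the following property. For every taxonomy of depth $D$ and fan-out at most $\Delta$, every pruning of span $k$, and every $B\ge\max\{B_k,D\}$,*

$$c_k\frac{B^k}{(\ln B)^{2k-2}}\le B^*\le C_{k,\Delta}\frac{B^k}{(\ln B)^{2k-2}}.$$

**Proof** *Lower bound.* Take $h=k$, $\gamma=32\sqrt k/B$ and $\tau=\ln(1/(700\gamma))\le\ln B$. Put

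$$\ell_1=\tau,\qquad\ell_j=\ell_{j-1}+\tau-2\ln(k\tau)\quad(2\le j\le k).$$

For $B_k$ large enough, this sequence is nondecreasing, $1+\ell_{j-1}\le k\tau$ for all $j\le k$, and $4k\gamma^2(1+\ell_k)\le1/2$. The sequence is therefore $\gamma$-feasible. Also $B^2\ge16kD$ once $B_k\ge16k$. Theorem 1 gives

$$B^*\ge B_-\ge\frac{e^{\ell_k}}{8e}=\frac{(700\gamma)^{-k}}{8e\,(k\tau)^{2k-2}}\ge c_k\frac{B^k}{(\ln B)^{2k-2}}.$$

*Upper bound.* Take $r_v=1$ at unpruned nodes and $r_v=\lceil(\ln B)/10\rceil$ at pruned nodes. Put $\Gamma=2\cdot10^4\Delta B/\ln^2B$, so that $\Gamma\ge\sqrt B$.

Every active node has $\omega_v\le100\Delta\beta_v$. Every active pruned node also has $1+\omega_v\le\Gamma$ and $100^{r_v}\le100\sqrt B$. In (8), at most $k-i$ consecutive pruned nodes lie immediately below $v_i$, so $\Lambda_{v_i}\le\Gamma^{k-i}$. It follows that

$$\|u_b\|\le2\cdot10^4\,\Delta\,\Gamma^{k-1}\sum_{i=1}^l\beta_{v_i}.$$

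Here $l\le k$, and each node occurs in this sum for at most $\Delta^k$ choices of $b$. By the Cauchy–Schwarz inequality,

$$\|U\|\le2\cdot10^4\,\Delta\,\Gamma^{k-1}\sqrt{2k\Delta^k}\,B,$$

which is the claimed bound. □

### 5.2 Prunings of arbitrary span

For long runs of pruned nodes, a change of kernel saves much more than logarithms, and the cost eventually saturates.

**Theorem 4** *There are absolute constants $c,C,B_0>0$ with the following property. For every taxonomy of depth $D$ and fan-out at most $\Delta$, every pruning of span $k$, and every $B\ge\max\{B_0,D\}$,*

$$c\,\rho\le\ln B^*\le C\,\rho\,\ln\min\{\Delta,B\},$$

*where $\rho=\kappa\ln(eB/\kappa^{5/2})$ and $\kappa=\min\{k,B^{2/5}\}$.*

**Proof** The expression for $\rho$ is concave in $\kappa\in[1,B^{2/5}]$, and its endpoint values show that $\rho\ge\ln B$. Also $\kappa\le\rho=O(B^{2/5})$, since $t\ln(e/t^{5/2})$ is bounded on $(0,1]$.

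*Lower bound.* Put $C_1=22400$ and

$$h=\min\big\{k,\lfloor(B/C_1^2)^{2/5}\rfloor\big\},\qquad\lambda=\frac12\ln\frac B{C_1h^{5/2}}.$$

For large $B_0$ we have $h\ge1$, $\lambda\ge1$ and $B^2\ge16hD$. With $\gamma=32\sqrt h/B$, we have $700\gamma h^2=e^{-2\lambda}$. In particular $4h\gamma^2\le1/2$. The sequence $\ell_j=j\lambda$ is $\gamma$-feasible, because

$$700\gamma(1+\ell_{j-1})^2\le700\gamma h^2\lambda^2=\lambda^2e^{-2\lambda}\le e^{-\lambda}.$$

Theorem 1 gives $\ln B^*\ge\ln B_-\ge h\lambda/2-\ln8$.

If $h=k$, then $B/k^{5/2}\ge C_1^2$, so $h\lambda=\Omega(\rho)$. If $h<k$, then $h\lambda\ge h=\Omega(B^{2/5})=\Omega(\rho)$. The term $\ln8$ is absorbed because $\rho\ge\ln B_0$.

*Upper bound.* Use the same integer $r$ at every active node, and let $\Pi$ be the largest value of $\Lambda_{v_1}(1+\omega_{v_1})$ in (8). This is a product of at most $k$ factors $1+\omega_v$ over distinct nodes. By (8) and (9), $\|u_b\|\le(2+100^r)\Pi$. There are at most $10B^4$ live nodes, so

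$$\ln\|U\|\le\ln\Pi+5r+O(\ln B).\tag{10}$$

If $k\le B^{2/5}$, take $r=k$. The numbers $\beta_v$ in the product sum to at most $\sqrt{2k}\,B$. By (7) and the concavity of the logarithm,

$$\ln\Pi\le k\ln\Big(1+\frac{142NB}{k^{5/2}}\Big)=O(\rho\ln N).$$

If $k>B^{2/5}$, then $\rho=B^{2/5}$, and we take $r=\lceil B^{2/5}\ln N\rceil$. With $t=r/\sqrt{\beta_v}$, equation (7) reads $\omega_v=100Nt^{-2}e^{-t/2}$. There are two cases:

- If $t\ge4\ln N$, then $\omega_v\le100t^{-2}e^{-t/4}\le3200/t^4$.
- If $t<4\ln N$, then $t^4\ln(1+\omega_v)\le t^4\ln N+100t^2=O(\ln^5N)$.

In both cases $\ln(1+\omega_v)=O(\beta_v^2\ln^5N/r^4)$. Summing over the nodes gives

$$\ln\Pi=O(B^2\ln^5N/r^4)=O(\rho\ln N).$$

For either range of $k$, the right side of (10) is $O(\rho\ln N)$. Finally, $\ln N=O(\ln\min\{\Delta,B\})$. □

For example, flattening a complete binary taxonomy with $K$ leaves costs $K^{\Theta(\ln B)}$ when $B\ge\max\{B_0,(\log_2K)^3\}$. For large $B$, flattening any binary taxonomy of depth between $B^{2/5}$ and $B$ costs $\exp(\Theta(B^{2/5}))$.

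### 5.3 Consequences for margin bounds

Both lower bounds were obtained through Theorem 1. The number $B_-$ below can therefore be taken to be at least $c_kB^k/(\ln B)^{2k-2}$ or $e^{c\rho}$, under the assumptions of Theorem 3 or Theorem 4 respectively.

**Corollary 1** *In the setting of Theorem 1, let $P\ne\emptyset$, let $\Psi$ be any feature map, and let $\mathcal A(t)=\max\{0,1-t\}$. For the distribution $\mathcal D$ of that theorem, the following hold.*

1. *On $\mathcal H$, a classifier of norm at most $B$ has zero hinge loss.*
2. *On $\mathcal H_P$, every $U$ has expected hinge loss at least $1-\|U\|/B_-$.*
3. *If $m\le B_-^2$, then with probability at least $0.94$ the bound (1) for $\mathcal H_P$ and $\Psi$ is at least one. This holds simultaneously for all $U$ and all norm bounds $B'\ge\|U\|$.*

**Proof** The first statement follows from $g_W\ge1$. The second follows from (4) and $\mathcal A(t)\ge1-t$.

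For the third, let $S\ge0$ be the supremum in (5). Some node of $\mathcal H_P$ has at least three children. By homogeneity of the margin, (1) is at least

$$1-S\|U\|+48\|U\|/\sqrt m.$$

Since $\mathbb ES\le(1+\sqrt2)/\sqrt m$, Markov's inequality gives $S\le48/\sqrt m$ with probability at least $0.94$. □

**How far the bound can be improved.** For a fixed taxonomy, (1) is informative on $\mathcal D$ after $O(B^2)$ examples. After a pruning of fixed span $k\ge2$, it needs $\Omega(B^{2k}/(\ln B)^{4k-4})$. A better dependence on the number of children cannot close this gap. By the second statement, for any constant $a>0$, the expected hinge loss plus $a\|U\|/\sqrt m$ is at least one whenever $m\le a^2B_-^2$.

**The margin perceptron.** The gap also affects training. Start from zero weights. On an example with margin below one, choose a violated comparison, add the feature vector at the correct node, and subtract it at the rival. Each update increases the squared norm by at most four. On $\mathcal H$, the usual perceptron argument bounds the number of updates by $4B^2$. On $\mathcal H_P$, inequality (4) supplies an example with margin below one as long as $\|U\|<B_-$. Hence at least $B_-^2/4$ updates can be forced, for every fixed kernel.

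## 6. Conclusion

Holding the norm fixed can hide most of the cost of pruning. For bounded fan-out and large $B$, merging a fixed number $k$ of levels raises the worst-case norm from $B$ to $\Theta(B^k/(\ln B)^{2k-2})$, even under the best fixed kernel. For taxonomies of depth at most $B$, the cost saturates at $\exp(\Theta(B^{2/5}))$ as $k$ grows.

These are worst-case statements with large constants, and they do not predict the effect of pruning on a particular dataset. They concern norms and the hinge loss, and they are not sample complexity lower bounds for arbitrary learners. We have not treated bounded nonconvex losses such as the ramp loss, or kernels learned from the data. For unbounded fan-out, a factor $O(\ln B)$ remains between our two bounds on $\ln B^*$.

## References

R. Babbar, I. Partalas, E. Gaussier, M.-R. Amini, and C. Amblard. Learning taxonomy adaptation in large-scale classification. *Journal of Machine Learning Research*, 17, 2016.

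R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *International Conference on Machine Learning*, 2019.

H. Buhrman, N. Vereshchagin, and R. de Wolf. On computation and communication with small bias. In *IEEE Conference on Computational Complexity*, 2007.

A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *Advances in Neural Information Processing Systems*, 2012.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *Conference on Learning Theory*, 2014.

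S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74, 2008.

Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65, 2019. arXiv:1706.09814.

N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 18, 2009.

A. Naik and H. Rangwala. Inconsistent node flattening for improving top-down hierarchical classification. arXiv:1706.01214, 2017.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 2011.

A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42, 2013.

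J. Thaler. Lower bounds for the approximate degree of block-composed functions. In *International Colloquium on Automata, Languages, and Programming*, 2016.

X. Wang and B.-L. Lu. Flatten hierarchies for large-scale hierarchical text categorization. In *International Conference on Digital Information Management*, 2010.
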